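# Near-Optimal Online Inference at Bounded Cost for Every Smooth Likelihood Landscape

Claude

*Autonomous unpublished manuscript*

In this paper we determine, up to logarithmic factors, how fast a parametric model \(\{f_\theta,\ \theta\in[0,1]^d\}\) can be fitted to a stream of i.i.d. observations. Each observation is accessed only through the log-likelihood and its derivatives up to order \(k\), at \(N\) parameter values, where \((k+1)N\ge2\). The log-likelihood has smoothness \(s\) and the landscape \(L(\theta)=\mathbb E[\log f_\theta(Y_1)]\) has smoothness \(\beta\ge s\), with a known bound \(B\) on both norms. The modes of \(L\) may be multiple or degenerate. From \(m=\min\{s,(k+1)N-1\}\) and the near-optimal sets of \(L\) we define an explicit quantity \(T_m(\varepsilon)\), and prove that: (i) a one-pass algorithm storing a fixed number of integers of \(O(\log(1/\varepsilon))\) bits finds and certifies an \(\varepsilon\)-maximizer of \(L\) after \(O(T_m(\varepsilon)\log^8(1/\varepsilon))\) observations; (ii) for every \(L\), and \(B\) large enough, there is a misspecified model with landscape \(L\) on which any certified estimator needs of order \(T_m(\varepsilon)/\log^4(1/\varepsilon)\) observations, even with unlimited memory; and (iii) when \(m=s\), the same lower bound holds for the total number of evaluations made by any certified offline estimator. We also find the optimal exponent of convergence to the maximizer under a polynomial growth condition, whenever the budget is too small to reach the exponent of maximum likelihood.

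**Keywords:** online inference, multi-modal likelihood, streaming data, global optimization

## 1 Introduction

When observations arrive faster than they can be stored, a model has to be fitted by an algorithm that reads each of them once and whose cost does not grow along the stream. Stochastic approximation does this when the expected log-likelihood is concave. For mixtures and non-linear regressions it is usually not, and the algorithm must search the whole parameter space while it refines its estimate.

Gerber and Heine (2018, 2021) showed that this can be done at bounded cost. Their perturbed Bayesian inference applies Bayes' rule to \(N\) particles, which are relocated from time to time. If the global maximum is unique and non-degenerate, it converges almost surely at nearly the rate \(t^{-1/2}\) once \(N\) exceeds a model dependent threshold, which is at least \(2^d\). With fewer particles they observed slower polynomial rates. They left two questions open. How is the rate related to the budget and to the complexity of the model? And how much of the budget can gradients save?

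In this paper we answer these questions for the best possible algorithm, under smoothness assumptions alone. Like them, we treat the likelihood function as the only information carried by an observation, and we allow the model to be misspecified.

### 1.1 Summary of the main results

Let \(s\le\beta\) be the smoothness of the log-likelihood and of the landscape \(L\), as specified in Assumptions A1–A3 below. Each observation may be evaluated at \(N\) points, with derivatives up to order \(k\). We put

\[
m=\min\{s,\ (k+1)N-1\} \tag{1}
\]

and assume \(m\ge1\). With \(T_m\) as in Definition 2, Algorithm 1 has the following properties.

**Property 1.** While working at accuracy \(\varepsilon\), it stores \(O(d^\beta)\) integers of \(\log_2(1/\varepsilon)+O(1)\) bits and performs \(O(d^\beta)\) operations per observation.

**Property 2.** Without knowing \(L\), it certifies an excess Kullback–Leibler (KL) divergence of at most \(\varepsilon\) after \(O(T_m(\varepsilon)\log^8(1/\varepsilon))\) observations.

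**Property 3.** Fix any landscape whose norm is not too close to the assumed bound. In the worst case over the models with that landscape, no certified estimator with the same \(N\) and \(k\) improves on Property 2 by more than a power of \(\log(1/\varepsilon)\). This includes estimators that are tailored to the landscape and have unlimited memory.

The budget enters only through (1). In its effect on the rate, one evaluation with its gradient is therefore worth exactly two plain evaluations, whatever the dimension. When \((k+1)N>s\), Algorithm 1 also matches offline estimators in total number of evaluations, in the sense of Property 3, so that storing and revisiting the data gains only logarithms.

If \(L\) falls at least as fast as \(\|\theta-\theta_\star\|^\kappa\) away from its maximizer, with \(\kappa>1\), the algorithm converges to \(\theta_\star\) almost surely at rate \(t^{-\alpha}\) for every \(\alpha<\alpha_\star\), where

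\[
\alpha_\star=\frac1{2\kappa-2+\Lambda_+},\qquad \Lambda=(d-2m)\Big(\frac\kappa\beta-1\Big)_+-2(m-1). \tag{2}
\]

If \(\Lambda\le0\), this is the exponent of the maximum likelihood estimator (MLE). If \(\Lambda>0\), no estimator with the same budget has a larger exponent for every such model.

### 1.2 Related approaches

The closest results concern global optimization from exact evaluations or from evaluations with independent errors. Wang et al. (2018) obtain local minimax rates for smooth functions, and Paquier et al. (2026) study minimax rates. For Lipschitz functions, the function dependent cost of certification is studied by Bachoc et al. (2021), de Montbrun and Gerchinovitz (2024) and Zhao (2026). We borrow their notion of optimality, and the branch-and-bound scheme common to this literature (Munos, 2011). Zhu and Huang (2025) use depth-first search to solve Lipschitz bandit problems in logarithmic space.

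In our setting the evaluations made on one observation share their noise, which can partly be cancelled. This is the multi-point feedback of convex optimization (Agarwal et al., 2010; Duchi et al., 2015). Eldowa and Gaillard (2026) use two-point feedback in non-convex contextual bandits. Estimating fine-scale corrections from few samples is the multilevel method of Heinrich and Sindambiwe (1999), and Hall and Yatchew (2007) show that derivative data can lower the effective dimension in regression.

A multilevel method normally stores all its corrections. Our algorithm keeps only their sum, and removes a term by estimating it again from new data. This combines uncomputation (Bennett, 1973) with the idea of a secure sketch (Dodis et al., 2008). Our lower bounds rest on the interpolation theorem of Kergin (1980).

### 1.3 Set-up and preliminaries

Let \(\Theta=[0,1]^d\), with the maximum norm. Fix integers \(1\le s\le\beta\), \(0\le k\le s\) and \(N\) with \((k+1)N\ge2\), and a number \(B\ge1\). For \(g\in C^{q-1}(\Theta)\), let \(\|g\|_q\) be the largest Lipschitz constant of the partial derivatives of \(g\) of orders \(0,\dots,q-1\). Write \(\ell(\theta,y)=\log f_\theta(y)\).

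**Assumption A1.** The \((Y_t)_{t\ge1}\) are i.i.d. and \(\mathbb E|\ell(\theta,Y_1)|<\infty\) for all \(\theta\).

**Assumption A2.** Almost surely \(\ell(\cdot,Y_1)\in C^k(\Theta)\), and \(\mathbb E\|\ell(\cdot,Y_1)\|_s^2\le B^2\).

**Assumption A3.** The landscape \(L(\theta)=\mathbb E[\ell(\theta,Y_1)]\) satisfies \(\|L\|_\beta\le B\).

We denote by \(\mathcal C(B)\) the class of pairs (model, law of \(Y_1\)) satisfying A1–A3. Landscapes that differ by a constant are identified. For \(s=1\) and \(k=0\), the likelihood need not be differentiable. The excess KL divergence and the near-optimal sets are

\[
\Delta(\theta)=\max L-L(\theta),\qquad S_\eta=\{\theta\in\Theta:\Delta(\theta)\le\eta\}.
\]

**Definition 1.** An *evaluation* of \(Y_i\) at \(\theta\) returns the partial derivatives of \(\ell(\cdot,Y_i)\) at \(\theta\) of orders \(0,\dots,k\). An *estimator* is a possibly randomized procedure that may know the model, but accesses the data only through adaptively chosen evaluations.

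- It has *budget \((t,N)\)* if it evaluates only \(Y_1,\dots,Y_t\), each at most \(N\) times, in any order.
- It has *total budget \(t\)* if it makes at most \(t\) evaluations, allocated freely.
- It is *certified at level \(\delta\)* if it returns \((\hat\theta,\hat\varepsilon)\) with \(\mathbb P(\Delta(\hat\theta)>\hat\varepsilon)\le\delta\) throughout \(\mathcal C(B)\).

**Definition 2.** Let \(\mathsf P(S,r)\) be the largest number of points of \(S\) at mutual distances at least \(r\). We set

\[
H_m(\eta)=\max\Big\{\operatorname{diam}(S_\eta)^2,\ \sup_{r\ge\eta^{1/\beta}}r^{2m}\big(\mathsf P(S_\eta,r)-1\big)\Big\},\qquad
T_m(\varepsilon)=\sup_{\eta\ge\varepsilon}\frac{H_m(\eta)}{\eta^2},
\]

and \(T_\infty(\varepsilon)=\sup_{\eta\ge\varepsilon}\operatorname{diam}(S_\eta)^2/\eta^2\).

The diameter measures the statistical difficulty of the problem, and the packing term measures the cost of the search. The function \(T_m\) is finite and non-increasing. Since \(S_B=\Theta\), we have \(T_m(\varepsilon)\ge\max(\varepsilon,B)^{-2}\).

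### 1.4 Additional notation and outline of the paper

A dyadic cube is written \(Q=x_Q+h_Q[0,1]^d\), and \(Q^-\) is its parent. We put \(\eta_i=2^{-\beta i}\) and

\[
\nabla^q_vg(x)=\sum_{j=0}^q(-1)^{q-j}\binom qj g(x+jv).
\]

Constants \(C\) may change from line to line. Unless stated otherwise, they depend only on \((d,s,\beta,k,N,B,\delta)\). Constants \(c_\beta\) depend only on \(\beta\).

Section 2 describes the algorithm, Section 3 states the results and Section 4 concludes. The proofs follow the references.

## 2 The online algorithm

The algorithm proceeds by sweeps. Sweep \(n\) starts from the current estimate \(c\) and searches \(\Theta\) depth first, at a final accuracy of order \(\eta_n\).

### 2.1 Roots and corrections

The *roots* of sweep \(n\) are the maximal dyadic cubes \(R\) with \(h_R\le\operatorname{dist}(c,R)\), of which we retain those with \(h_R\ge\eta_n\). By maximality,

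\[
h_R\le\|\theta-c\|\le4h_R,\qquad\theta\in R. \tag{3}
\]

Hence there are at most \(8^d\) roots of each size, and the roots cover \(\{\theta:\|\theta-c\|\ge4\eta_n\}\).

Let \(I_Qg\) be the polynomial of total degree less than \(\beta\) that interpolates \(g\) at the points \(x_Q+h_Qa/\beta\), where \(a\) runs over the multi-indices with \(|a|<\beta\). It has \(p\le(d+1)^{\beta-1}\) coefficients. Since \(I_Q\) reproduces such polynomials, Taylor's theorem gives \(|L-I_QL|\le C_1Bh_Q^\beta\) on \(Q\), with \(C_1=C_1(d,\beta)\). We set

\[
A=\lceil C_1B\rceil+2,\qquad A_1=2A+5B+1.
\]

A dyadic cube \(Q\) contained in a root \(R\) has depth \(l_Q=\log_2(h_R/h_Q)\). Its *correction* \(D_Q\) and its noise level \(\sigma_Q\) are

\[
(D_Q,\sigma_Q)=\begin{cases}(I_QL-L(c),\ h_Q),&Q=R,\\ (I_QL-I_{Q^-}L,\ h_Q^m),&Q\ne R.\end{cases}
\]

The corrections along the chain from \(R\) to \(Q\) sum to \(I_QL-L(c)\).

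### 2.2 Reading a correction from the stream

Let \(\gamma=\gamma(Q,i)\) be the largest power of two not exceeding \(\eta_i/(p(l_Q+1)^2)\). For \(z\in\mathbb Z^p\), let \([z]_{Q,i}\) be the polynomial whose monomial coefficients in the variable \((\theta-x_Q)/h_Q\) are \(\gamma z\). We call \(z\) *correct* if each of these is within \(\gamma\) of the corresponding coefficient of \(D_Q\). In that case

\[
\big|[z]_{Q,i}-D_Q\big|\le\eta_i/(l_Q+1)^2\quad\text{on }Q. \tag{4}
\]

**Lemma 1.** Assume A1–A3 and let \(\delta\in(0,1)\). There is a procedure Read\((Q,i)\), making at most \(N\) evaluations per observation, whose \(\nu\)-th call uses at most

\[
C\big(1+(l_Q+1)^4\sigma_Q^2/\eta_i^2\big)\log(\nu+1)
\]

new observations. Given the past, it returns a correct vector with probability at least \(1-\delta/(\nu(\nu+1))\). Its output always satisfies \(\|\gamma z\|\le C/\gamma\).

### 2.3 Algorithm description

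The algorithm maintains a stack, which is the chain of cubes from the current root to the current cube. It stores one polynomial \(F\), the sum of the estimated corrections along the stack. The individual terms are not stored. For each cube it keeps only a *grade*, which is the accuracy of its term, and a *key*, which is \(z\) modulo 5. Two correct readings differ by at most 2 in each entry, so a second reading and the key recover the first reading exactly.

**Algorithm 1**

```
 1  c ← 0
 2  for n = 1, 2, ...      // during sweep n report θ̂_t = c, ε̂_t = A_1 η_{n-1}
 3      (c*, v*) ← (c, 0)
 4      for each root R:  F ← 0;  Visit(R, 0)
 5      c ← c*

    Visit(Q, i)
 6      for each Q' in the stack with grade(Q') < i, starting from the root:
            Remove(Q');  Add(Q', i)
 7      if Q is not in the stack:  push Q;  Add(Q, i)
 8      if max_Q F ≥ −A η_i:
 9          if i < n and h_Q ≤ 2^(−i−1):  Visit(Q, i+1)
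10          else if i < n:  Visit(Q', i+1) for each child Q' of Q
11          else:  v ← η_n ⌊max_Q F / η_n⌋
                   x ← a corner of a dyadic cube of side η_n in Q
                       on which max F ≥ v
                   if v > v*:  (c*, v*) ← (x, v)
12      if Q was pushed on Line 7 of this call:  Remove(Q);  pop Q

    Add(Q, i)
13      z ← Read(Q, i);  F ← F + [z]_{Q,i};  grade(Q) ← i;  key(Q) ← z mod 5

    Remove(Q)
14      z' ← Read(Q, grade(Q))
15      z ← the vector congruent to key(Q) mod 5 with ‖z − z'‖ ≤ 2
16      F ← F − [z]_{Q,grade(Q)}
```

Line 6 refines a correction only when the search below it requires more accuracy. This makes the number of observations adapt to the landscape. Computations between readings are performed one operation per incoming observation, and those observations are discarded.

## 3 Convergence results

### 3.1 Convergence rate of Algorithm 1

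We count arithmetic operations on stored integers and on the real numbers returned by the current evaluations, as well as draws of uniform random variables. Only integers are carried from one observation to the next. The read-only program, which depends on \((d,s,\beta,k,N,B,\delta)\), is not counted as memory.

**Theorem 1.** Assume A1–A3 and let \(\delta\in(0,1)\).

1. At time \(t\), Algorithm 1 stores at most \(c_\beta d^\beta\) integers of \(\log_2(2+1/\hat\varepsilon_t)+C\) bits. It makes at most \(N\) evaluations, all of \(Y_t\), and at most \(c_\beta d^\beta\) operations.

2. With probability at least \(1-\delta\), we have \(\Delta(\hat\theta_t)\le\hat\varepsilon_t\) for all \(t\) and, for all \(\varepsilon\in(0,1/2]\),
\[
\Delta(\hat\theta_t)\le\hat\varepsilon_t\le\varepsilon\qquad\text{whenever }t\ge C\,T_m(\varepsilon)\log^8(1/\varepsilon). \tag{5}
\]

3. Almost surely, (5) holds for all sufficiently small \(\varepsilon\).

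The constant \(C\) does not depend on the landscape.

### 3.2 Optimality for every landscape

**Theorem 2.** There are \(B_0,c_0>0\), depending only on \((d,s,\beta,k,N)\), such that the following holds. Let \(L\in C^k(\Theta)\) satisfy \(\|L\|_\beta\le B-B_0\). Then \(\mathcal C(B)\) contains a pair \((\{f_\theta\},\mathbb P_0)\) with landscape \(L\) such that, whenever \(\varepsilon\in(0,1/2]\) and

\[
1\le t\le c_0\,T_m(\varepsilon)/\log^4(1/\varepsilon),
\]

every estimator with budget \((t,N)\) satisfies the following.

1. If it is certified at level \(1/16\), then \(\mathbb P_0(\hat\varepsilon\le\varepsilon)\le1/4\).

2. Certified or not, its excess KL divergence exceeds \(\varepsilon\) with probability at least \(7/16\) for some pair \((\{f_\theta\},\mathbb P)\in\mathcal C(B)\), whose landscape differs from \(L\) by a linear function or a single bump.

With \(T_s\) in place of \(T_m\), both statements hold for all estimators with total budget \(t\).

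The last assertion covers offline methods that store the data and revisit them at will.

**Corollary 1.** Let \((k+1)N>s\), let \(L\) be as in Theorem 2 and let \(\varepsilon\in(0,1/2]\). Suppose that an estimator with total budget \(t\ge1\), certified at level \(1/16\), reports \(\hat\varepsilon\le\varepsilon\) with probability at least \(1/2\) on every pair in \(\mathcal C(B)\) with landscape \(L\). Then Algorithm 1, with \(\delta=1/16\), does the same with at most \(Ct\log^{12}(1/\varepsilon)\) evaluations.

### 3.3 Comparison with maximum likelihood

**Proposition 1.** Assume A1–A3. For \(\varepsilon\in(0,1/2]\), the MLE based on \(t\) observations satisfies

\[
\mathbb P\big(\Delta(\hat\theta_{t,\mathrm{mle}})>\varepsilon\big)\le C\log(1/\varepsilon)\sqrt{T_\infty(\varepsilon)/t}.
\]

Moreover \(T_\infty\le T_m\), and \(T_m\le2^dT_\infty\) if \(2m\ge d\).

Thus, for \(2m\ge d\), Algorithm 1 attains this guarantee of the MLE on every landscape, up to logarithms. The next result shows what happens for smaller budgets. Its lower bound concerns a fixed model as \(t\to\infty\), and involves no certificate.

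**Theorem 3.** Let \(\kappa>1\), let \(\alpha_\star\) and \(\Lambda\) be as in (2), and consider the pairs in \(\mathcal C(B)\) such that, for some \(\theta_\star\) and \(\lambda>0\),

\[
\Delta(\theta)\ge\lambda\|\theta-\theta_\star\|^\kappa,\qquad\theta\in\Theta. \tag{6}
\]

1. For every such pair, Algorithm 1 satisfies \(\|\hat\theta_t-\theta_\star\|=O\big((\log^8(t)/t)^{\alpha_\star}\big)\) almost surely.

2. Suppose \(\Lambda>0\) and \(B\ge B_0\). For every \(\alpha>\alpha_\star\) and every sequence of estimators with budgets \((t,N)\), there is such a pair for which \(t^\alpha\|\hat\theta_t-\theta_\star\|\) is not bounded in probability. With \(m=s\) in (2), the same holds for total budgets \(t\).

If \(\kappa=2\le\beta\), two evaluations per observation give \(\alpha_\star=1/2\) in every dimension. For a degenerate example, take \(d=\kappa=8\), \(s=\beta=4\) and \(k=0\). Then \(N=2,3,4\) give the exponents \(1/20\), \(1/16\) and \(1/14\), the last being that of the MLE. With gradients, \(N=2\) already gives \(1/14\).

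If \(s<d/2\) and \(\kappa\) is large, then \(\Lambda>0\) for every budget. No method making \(O(t)\) evaluations, online or not, then attains the exponent of the MLE throughout this class.

## 4 Conclusion

For smooth landscapes on a cube, \(T_m\) describes how the budget and the geometry of the model determine the rate, and a fixed number of machine words suffices to attain it up to logarithms.

The optimality is in the worst case over the noise, for a given landscape. The models that we use for the lower bounds are misspecified, and well-specified models can admit faster rates. The constant in (5) is at least exponential in \(d\), so Algorithm 1 is not intended as a practical method in its present form. We have also not analysed the particular algorithm of Gerber and Heine below its threshold. Finding the analogue of \(T_m\) for well-specified models, and the correct power of the logarithm, remain open problems.

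# Supplementary Material: Proofs

## S1 Preliminary results

### S1.1 A packing inequality

**Lemma S1.** If \(b\ge1\) and \(r\ge\eta^{1/\beta}/b\), then \(r^{2m}(\mathsf P(S_\eta,r)-1)\le2(3b)^dH_m(\eta)\).

*Proof.* We may assume \(\mathsf P(S_\eta,r)\ge2\), so that \(r\le\operatorname{diam}(S_\eta)\le1\). The balls of radius \(br\) around a maximal \(br\)-separated subset cover \(S_\eta\). Each contains at most \((3b)^d\) points that are \(r\)-separated. Hence

\[
r^{2m}\mathsf P(S_\eta,r)\le(3b)^d\big[r^{2m}(\mathsf P(S_\eta,br)-1)+r^{2m}\big].
\]

Both terms in the bracket are at most \(H_m(\eta)\). ∎

### S1.2 Differences along a line

**Lemma S2.** Let \(1\le q\le m\), \([x,x+qv]\subset\Theta\) and \(\|v\|\le4h\le4\). Let \(\gamma\in(0,1]\) and \(\pi\in(0,1/2]\). Then \(\nabla_v^qL(x)\) can be estimated within \(\gamma\), with probability at least \(1-\pi\), from \(C(1+h^{2q}/\gamma^2)\log(1/\pi)\) observations, each evaluated at most \(N\) times. Only a counter and an integer sum are updated, and the estimate is always bounded by \(C/\gamma\).

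*Proof.* Put \(\psi(u)=\ell(x+uv,Y)\) for \(u\in[0,q]\). Its derivative of order \(q-1\) has Lipschitz constant at most \(Ch^q\|\ell(\cdot,Y)\|_s\). We first construct, from one observation, a variable \(Z\) with

\[
|\mathbb EZ-\nabla_v^qL(x)|\le\gamma/4,\qquad\mathbb EZ^2\le\sigma^2:=Ch^{2q}. \tag{S.1}
\]

If \(q<N\), take \(Z=\nabla_1^q\psi(0)\).

Otherwise, let \(U\) be a sum of \(q\) independent uniform variables on \([0,1]\), and let \(\tau\in(0,1/2]\). Let \(Z\) be \(q!\) times the divided difference of \(\psi\) at the nodes

\[
u_j=(1-\tau)U+\tau\lfloor j/(k+1)\rfloor,\qquad j=0,\dots,q.
\]

Since \(q<(k+1)N\), there are at most \(N\) distinct nodes, each repeated at most \(k+1\) times. So \(N\) evaluations determine \(Z\).

The Hermite–Genocchi formula (de Boor, 2005) states that \(Z\) is the mean of \(\psi^{(q)}(\sum_jw_ju_j)\) for \(w\) uniform on the simplex. It holds for Lipschitz \(\psi^{(q-1)}\) if the nodes are not all equal. If they are all equal, then \(q\le k\) and \(\psi\in C^q\). This gives the second bound in (S.1).

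Next, \(\sum_jw_ju_j=(1-\tau)U+\tau V\), where \(V\in[0,q]\) is independent of \(U\). Integrating over \(U\) and \(Y\) gives

\[
\mathbb EZ=(1-\tau)^{-q}\,\mathbb E\big[\nabla^q_{(1-\tau)v}L(x+\tau Vv)\big].
\]

As \(L\) is Lipschitz, this is within \(C\tau\) of \(\nabla^q_vL(x)\). Taking \(\tau\) to be a small multiple of \(\gamma\) proves (S.1).

Now replace \(Z\) by zero when \(|Z|>4\sigma^2/\gamma\), and round it towards zero to a multiple of \(\gamma/4\). Each step changes the mean by at most \(\gamma/4\), and neither increases the second moment. By Bernstein's inequality, the average of \(J\) independent copies is more than \(\gamma/4\) from its mean with probability at most \(2\exp(-J\gamma^2/(54\sigma^2))\). The result follows. ∎

**Lemma S3.** Let \(\Theta'=\Theta\cap\mathbb Q^d\). A finite linear combination of point evaluations on \(\Theta'\) that vanishes on all polynomials of total degree less than \(m\) is a finite linear combination of functionals \(g\mapsto\nabla_v^mg(x)\) with nodes in \(\Theta'\).

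*Proof.* If not, some linear form on the span of the point evaluations vanishes on all these differences but not on the given combination. Such a form is a function \(g\) on \(\Theta'\).

On each rational segment, \(g\) agrees with a polynomial of degree less than \(m\) on every equispaced grid, and hence at all rational points. Lagrange interpolation in one coordinate at a time shows that \(g\) is a polynomial. Its \(m\)-th derivative vanishes in every rational direction, so its total degree is less than \(m\). This is a contradiction. ∎

### S1.3 Proof of Lemma 1

If \(Q\) is a root, each coefficient of \(D_Q\) is a fixed linear combination of the differences \(L(x)-L(c)\), where \(x\) is an interpolation node. By (3), \(\|x-c\|\le4h_Q\).

If \(Q\) is not a root, rescale \(Q^-\) to \(\Theta\). Each coefficient of \(I_Qg-I_{Q^-}g\) becomes one of \(2^dp\) fixed functionals. These vanish on polynomials of degree less than \(\beta\), and \(m\le\beta\). By Lemma S3, each coefficient of \(D_Q\) is a combination of boundedly many differences \(\nabla_v^mL(x)\) inside \(Q^-\), with bounded weights.

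In both cases, estimate the differences one after another by Lemma S2, with accuracy \(\gamma/C\) and failure probability \(\delta/(C\nu(\nu+1))\). For \(C\) large this gives every coefficient within \(\gamma/2\), even if each term is rounded to precision \(\gamma/C\). Rounding the coefficients to the nearest multiple of \(\gamma\) then gives a correct vector. The sample size follows from \(\gamma\ge\eta_i/(2p(l_Q+1)^2)\). ∎

## S2 Proof of Theorem 1

### S2.1 Time and space

This subsection does not assume that the readings are correct. Consider sweep \(n\).

Every call Visit\((Q,i)\) under a root \(R\) satisfies \(h_Q=\min(h_R,2^{-i})\). The cube \(Q\) is pushed in that call if and only if \(i=0\) or \(Q\ne R\). The triple \((R,Q,i)\) therefore determines the stack and all pending calls, and no recursion stack is stored.

Let \(\mathcal Q_i\) be the set of cubes that receive grade \(i\) during the sweep. A cube is pushed at most once, and its grade only increases. Each pair \((Q,i)\) with \(Q\in\mathcal Q_i\) thus accounts for exactly two readings and at most one call of Visit, and there are no others. There are at most \(Cn\) roots, and the other cubes have side at least \(2^{-n}\). So the sweep terminates, and throughout it

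\[
\nu\le C2^{2dn}. \tag{S.2}
\]

The memory consists of the following.

- The points \(c,c^*\), the triple \((R,Q,i)\), the counters and the running sum take \(c_\beta dn+C\) bits.
- The keys and the vector being read take \(c_\beta pn+C\) bits.
- The grades form a non-increasing sequence of at most \(n+1\) integers in \([0,n]\), as Lines 6 and 7 preserve this order. Such a sequence takes \(O(n)\) bits.
- The polynomial \(F\) is stored exactly, in the monomials of \(\theta\). The map \(\theta\mapsto(\theta-x_Q)/h_Q\) has integer coefficients bounded by \(1/\eta_n\). Hence the coefficients of \(F\) are multiples of the smallest \(\gamma\), and by Lemma 1 each update changes them by at most \(C2^{c_\beta n}\). By (S.2), each of them, and also \(v^*\), takes \(c_\beta dn+C\) bits.

It remains to implement Lines 8 and 11. By the Tarski–Seidenberg theorem (Basu et al., 2006), the statement \(\max_QF\ge v\) is a fixed Boolean combination of sign conditions on integer polynomials in \(v,x_Q,h_Q\) and the coefficients of \(F\). After clearing denominators, we need the signs of fixed polynomials in integers of \(c_\beta dn+C\) bits.

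Write these integers with \(G\) digits in a base \(X\) that is a power of two. Each polynomial becomes \(\sum_jb_jX^j\), with boundedly many terms, where \(b_j\) is a fixed polynomial in the digits. If the constant \(G\) is large enough, each \(b_j\) has at most \(n+C\) bits. Generating the \(b_j\) in increasing order and propagating the carry gives the sign. This takes \(C\) operations and an absolute number of extra words.

Line 8 is one such test. Line 11 takes \(Cn\) of them, by bisection on \(v\) and then on the cube. All remaining bookkeeping takes at most \(Cn^2\) operations per reading.

The total memory is \(c_\beta d^\beta\) words of \(n+C\) bits, and \(n\le\log_2(1/\hat\varepsilon_t)+C\). Forming \(Z\) in Lemma S2 uses at most \(\beta+1\) points and derivatives of order at most \(\beta\), hence \(c_\beta d^\beta\) operations. This proves part 1.

### S2.2 Accuracy and length of a sweep

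**Lemma S4.** If all readings in sweep \(n\) are correct, its output satisfies \(\Delta(c^*)\le A_1\eta_n\), whatever \(c\) is.

*Proof.* Each Remove subtracts exactly what the matching Add contributed. On Line 8, \(F\) is therefore a sum of correct terms, one for each cube in the stack, all of grade at least \(i\). By (4) and \(h_Q\le2^{-i}\),

\[
|F-(L-L(c))|\le2\eta_i+C_1Bh_Q^\beta\le A\eta_i\quad\text{on }Q. \tag{S.3}
\]

Since \(L\) is \(B\)-Lipschitz, Line 11 preserves the inequality

\[
L(c^*)-L(c)\ge v^*-(A+B)\eta_n.
\]

Let \(\theta_\star\) maximize \(L\). If \(\|\theta_\star-c\|<4\eta_n\), then \(v^*\ge0\ge\Delta(c)-4B\eta_n\). Otherwise \(\theta_\star\) lies in a root. By (S.3), every call whose cube contains \(\theta_\star\) passes the test on Line 8. One of them reaches Line 11, and gives \(v^*\ge\Delta(c)-(A+1)\eta_n\). In both cases \(\Delta(c^*)\le A_1\eta_n\). ∎

**Lemma S5.** Put \(\bar\eta_i=(A_1+2A)\eta_{i-1}\). If \(\Delta(c)\le A_1\eta_{n-1}\) and all readings in sweep \(n\) are correct, the sweep uses at most \(Cn^7T_m(\bar\eta_n)\) observations.

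*Proof.* Write \(T=T_m(\bar\eta_n)\), and recall that \(T\ge1/C\). Fix \(1\le i\le n\) and let \(S=S_{\bar\eta_i}\), which contains \(c\).

A cube \(Q\) receives grade \(i\) during a call Visit\((Q',i)\) with \(Q'\subset Q\). That call was made by a call Visit\((Q'',i-1)\) which passed Line 8. By (S.3), \(Q''\) contains a point where \(L\ge L(c)-2A\eta_{i-1}\), so \(Q''\) meets \(S\).

If \(Q\) is a root, then \(Q''\subset Q\), and (3) gives \(h_Q\le\operatorname{diam}(S)\). There are at most \(8^d\) roots of each size. So the roots contribute at most \(C\operatorname{diam}(S)^2\) to \(\sum_{Q\in\mathcal Q_i}\sigma_Q^2\).

If \(Q\) is not a root, then \(h:=h_Q\ge2^{-i}\) and \(Q''\subset Q^-\). The parent \(Q^-\) thus meets \(S\), and by (3) it is at distance at least \(2h\) from \(c\). Split the cubes of side \(2h\) into \(2^d\) classes according to the parities of their positions. Cubes in one class are at mutual distances at least \(2h\). Counting \(c\) as one further point of \(S\), we find at most \(2^d(\mathsf P(S,2h)-1)\) such parents, each with \(2^d\) children. By Lemma S1, with \(b=(A_1+2A)^{1/\beta}\), these children contribute at most \(CH_m(\bar\eta_i)\).

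There are at most \(n\) values of \(h\). Hence

\[
\sum_{Q\in\mathcal Q_i}\frac{\sigma_Q^2}{\eta_i^2}\le Cn\,\frac{H_m(\bar\eta_i)}{\eta_i^2}\le CnT.
\]

The bound \(CnT\) also holds for \(i=0\), when only roots occur. A cube of \(\mathcal Q_i\) that is not a root has \(\sigma_Q\ge2^{-im}\ge\eta_i\), so we also have \(|\mathcal Q_i|\le CnT\).

By Lemma 1, (S.2) and \(l_Q\le n\), the readings of grade \(i\) use at most \(Cn^6T\) observations. Their bookkeeping uses at most \(Cn^3T\). Summing over \(i\) gives the result. ∎

### S2.3 Conclusion of the proof

The failure probabilities in Lemma 1 sum to \(\delta\). Suppose that no reading fails. The initial point has \(\Delta\le B\le A_1\eta_0\), so by Lemma S4 all certificates are valid and Lemma S5 applies to every sweep.

Let \(n\) be the first index with \(A_1\eta_n\le\varepsilon\). Then \(n\le C\log(1/\varepsilon)\) and \(\bar\eta_n>\varepsilon\). The first \(n\) sweeps therefore use at most \(Cn^8T_m(\varepsilon)\) observations. This proves part 2.

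By the Borel–Cantelli lemma, almost surely only finitely many readings fail. Lemma S4, and then Lemma S5, apply to all but finitely many sweeps. The exceptional sweeps use finitely many observations, which is negligible because \(T_m(\varepsilon)\log^8(1/\varepsilon)\to\infty\) as \(\varepsilon\to0\). This proves part 3. ∎

## S3 Proof of Theorem 2

In this section constants depend only on \((d,s,\beta,k,N)\).

### S3.1 The model

Fix a smooth \(\phi:\mathbb R^d\to[0,1]\), equal to one on \([0,1]^d\) and compactly supported in \((-1,2)^d\). For a dyadic cube \(Q\), put \(\phi_Q(\theta)=\phi((\theta-x_Q)/h_Q)\). This function is supported in the open cube \(3Q:=x_Q+h_Q(-1,2)^d\).

Let \((e_\iota)\) be the family consisting of the monomials of degree at most \(\beta\) and of the functions \((j+1)^{-2}2^{-js}\phi_Q\), for \(h_Q=2^{-j}\) and \(j\ge0\). For a real sequence \(y\), put \(W_y=\sum_\iota y_\iota e_\iota\).

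A point lies in at most \(3^d\) cubes \(3Q\) of each level. So level \(j\) of the series has \(C^s\) norm at most \(C(j+1)^{-2}\max_{h_Q=2^{-j}}|y_Q|\). Under the law \(\mu\) of an i.i.d. standard Gaussian sequence, this bound has \(L^2\) norm at most \(C(j+1)^{-3/2}\). Hence the series converges in \(C^s\) almost surely, and \(\int\|W_y\|_s^2\,\mu(dy)\le C\). It also converges in \(C^s\) for every square-summable \(y\).

The sample space consists of the sequences for which the series converges in \(C^s\), and of one extra point \(\dagger\). The reference measure is \(\mu\) plus a unit mass at \(\dagger\). For a sequence \(y\) we set

\[
\log f_\theta(y)=L(\theta)+W_y(\theta)-C_L.
\]

The variance of \(W_y(\theta)\) is bounded in \(\theta\), so we can choose \(C_L\) such that \(\int f_\theta\,d\mu\le1/2\) for all \(\theta\). We give the remaining mass to \(\dagger\).

For square-summable \(u\), let \(\mathbb P_u\) be the law under which the \(Y_i-u\) are i.i.d. with law \(\mu\). The landscape is then \(L+W_u\). The pair belongs to \(\mathcal C(B)\) provided that

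\[
B\ge\|L\|_\beta+\|W_u\|_\beta+C. \tag{S.4}
\]

### S3.2 The information in \(N\) evaluations

Fix an estimator with budget \((t,N)\), or with total budget \(t\). In the second case put \(m=s\). In both cases it uses at most \(t\) observations and \(Nt\) evaluations. Let \(\mathrm{KL}(u^0,u^1)\) be the KL divergence between the laws of its transcript under \(\mathbb P_{u^0}\) and \(\mathbb P_{u^1}\).

We use Kergin's theorem in the following form (Kergin, 1980; Micchelli, 1980). Let \(g\in C^M(\Theta)\) and let \(x_0,\dots,x_M\in\Theta\), with repetitions allowed. There is a polynomial of degree at most \(M\) whose derivatives up to order \(r-1\) agree with those of \(g\) at every point listed \(r\) times. It is given by

\[
\sum_{j=0}^M\int_{\Sigma_j}D^jg\Big(\sum_{i\le j}w_ix_i\Big)[\theta-x_0,\dots,\theta-x_{j-1}]\,dw,
\]

where \(\Sigma_j\) is the standard simplex, of volume \(1/j!\). In particular, its coefficients are bounded by \(C\|g\|_{C^M}\), uniformly in the points.

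**Lemma S6.** For square-summable \(u^0\) and \(u\), we have \(\mathrm{KL}(u^0,u^0+u)\le\frac t2\sum_\iota u_\iota^2\).

Suppose also that \(u\) is the coefficient sequence of \(g=\sum_{j\in J}a_j\phi_{Q_j}\), where \(h_{Q_j}=2^{-j}\) and \(a_j>0\). Let \(n_g\) be the number of evaluations made in \(\bigcup_{j\in J}3Q_j\). Then

\[
\mathrm{KL}(u^0,u^0+u)\le C\Big(\sum_{j\in J}a_j(j+1)^22^{jm}\Big)^2\,\mathbb E_{u^0}[n_g]. \tag{S.5}
\]

*Proof.* Condition on the internal randomness of the estimator. Each number returned by an evaluation of \(Y_i\) is a known constant plus \(\langle w,Y_i\rangle\), where \(w=(\partial^ae_\iota(\theta))_\iota\) is square summable. Let \(w^\perp\) be the component of \(w\) orthogonal to the vectors already used on \(Y_i\).

Given the earlier answers, this number is Gaussian with variance \(|w^\perp|_2^2\) under both laws. The two conditional means differ by \(\langle w^\perp,u\rangle\). Let \(\Pi_i\) be the orthogonal projection on the span of all the vectors used on \(Y_i\). The chain rule gives

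\[
\mathrm{KL}(u^0,u^0+u)=\tfrac12\,\mathbb E_{u^0}\sum_i|\Pi_iu|_2^2 .
\]

This proves the first claim.

For the second, \(\Pi_iu=0\) unless \(Y_i\) is evaluated in \(\bigcup_j3Q_j\). It therefore suffices to bound \(|\Pi_iu|_2\) by a constant times the sum in (S.5). If \(m=s\), this follows from \(|\Pi_iu|_2\le|u|_2\).

If \(m<s\), then \(m+1=(k+1)N\). List each point at which \(Y_i\) was evaluated \(k+1\) times, and pad the list to length \(m+1\). Let \(u'\) be the coefficient sequence of the Kergin polynomial of \(g\) for this list. Then \(u-u'\) is orthogonal to every vector used on \(Y_i\). Hence

\[
|\Pi_iu|_2=|\Pi_iu'|_2\le|u'|_2\le C\|g\|_{C^m}\le C\sum_ja_j2^{jm}.\qquad∎
\]

**Lemma S7.** Suppose that \(K^{-1}\sum_{i=1}^K\mathrm{KL}(u^0,u^i)\le1/128\), and that each point of \(\Theta\) belongs to at most \(K/2\) of the Borel sets \(G_1,\dots,G_K\). Then, for every event \(E\) determined by the transcript,

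\[
\frac1K\sum_{i=1}^K\mathbb P_{u^i}(E,\ \hat\theta\notin G_i)\ge\frac12\mathbb P_{u^0}(E)-\frac1{16}.
\]

*Proof.* With \(\mathbb P_{u^0}\) in place of each \(\mathbb P_{u^i}\), the left side is at least \(\mathbb P_{u^0}(E)/2\). By the inequalities of Pinsker and Jensen, the average total variation distance is at most \(1/16\). ∎

### S3.3 Conclusion of the proof

Take \(u^0=0\) and write \(T=T_m(\varepsilon)\). We construct \(K\ge2\) alternatives whose sets \(G_i\) of \(\varepsilon\)-maximizers are disjoint. By Definition 2, one of the following two cases occurs for some \(\eta\ge\varepsilon\).

*Case 1: \(\rho^2/\eta^2\ge T/2\), where \(\rho=\operatorname{diam}(S_\eta)\).* Choose \(x,x'\in S_\eta\) and a coordinate \(j\) with \(x_j-x'_j=\rho\). Let \(a=6\eta/\rho\), and consider the two landscapes \(L(\theta)\pm a\theta_j\). Their excess divergences satisfy

\[
\Delta_+(\theta)+\Delta_-(\theta)\ge L(x)+L(x')+a\rho-2L(\theta)\ge4\eta .
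\]

Their sets of \(\varepsilon\)-maximizers are therefore disjoint. Moreover \(a^2\le ta^2\le72t/T\le Cc_0\). By Lemma S6, both KL divergences are at most \(Cc_0\).

*Case 2: \(r^{2m}(K-1)/\eta^2\ge T/2\), where \(r\ge\eta^{1/\beta}\) and \(K=\mathsf P(S_\eta,r)\).* Then \(K\ge2\) and \(\varepsilon\le r\le1\). Let \(x_1,\dots,x_K\in S_\eta\) be \(r\)-separated. Choose \(j\) with \(r/8<2^{-j}\le r/4\), and dyadic cubes \(Q_i\ni x_i\) of side \(2^{-j}\). The cubes \(3Q_i\) are disjoint.

Put \(g_i=3\eta\phi_{Q_i}\), so that \(\|g_i\|_\beta\le C\eta r^{-\beta}\le C\). The maximum of \(L+g_i\) is at least \(\max L+2\eta\), so its \(\varepsilon\)-maximizers lie in \(3Q_i\). Since \(\sum_in_{g_i}\le Nt\), inequality (S.5) bounds the average KL divergence by

\[
C\eta^2r^{-2m}(j+1)^4\,t/K\le Ct\log^4(1/\varepsilon)/T\le Cc_0 .
\]

In both cases, (S.4) holds for all the alternatives if \(B_0\) is large enough, and Lemma S7 applies if \(c_0\) is small enough. Taking \(E\) to be the sure event proves part 2. For a certified estimator and \(E=\{\hat\varepsilon\le\varepsilon\}\), the left side in Lemma S7 is at most \(1/16\). Hence \(\mathbb P_0(E)\le1/4\), which is part 1. ∎

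## S4 Proofs of Corollary 1 and Proposition 1

In Corollary 1 we have \(m=s\). Theorem 2 gives \(t>c_0T_s(\varepsilon)/\log^4(1/\varepsilon)\), and Theorem 1 completes the proof. ∎

For Proposition 1, let \(\theta_\star\) maximize \(L\) and put

\[
Z_t(\theta)=\frac1t\sum_{i\le t}\big(\ell(\theta,Y_i)-\ell(\theta_\star,Y_i)\big)+\Delta(\theta).
\]

By A2, the log-likelihood has a square-integrable Lipschitz constant. The bracketing inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives

\[
\mathbb E\sup_{\|\theta-\theta_\star\|\le\rho}|Z_t(\theta)|\le C\rho/\sqrt t .
\]

If \(\eta/2<\Delta(\hat\theta_{t,\mathrm{mle}})\le\eta\), then \(Z_t\) exceeds \(\eta/2\) somewhere on \(S_\eta\). By Markov's inequality, this has probability at most \(C\operatorname{diam}(S_\eta)/(\eta\sqrt t)\). Summing over \(\eta=2^j\varepsilon\le2B\), \(j\ge1\), proves the first claim.

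The inequality \(T_\infty\le T_m\) is immediate. With \(\rho=\operatorname{diam}(S_\eta)\), only \(r\le\rho\) contributes to \(H_m(\eta)\), and for such \(r\)

\[
r^{2m}\mathsf P(S_\eta,r)\le2^d\rho^dr^{2m-d}. \tag{S.6}
\]

If \(2m\ge d\), the right side is at most \(2^d\rho^{2m}\le2^d\rho^2\). ∎

## S5 Proof of Theorem 3

In this section constants may also depend on \(\kappa\), \(\lambda\) and \(\alpha\).

### S5.1 Upper bound

For \(\eta>1\) we have \(H_m(\eta)\le1\). For \(\eta\le1\), condition (6) gives \(\rho:=\operatorname{diam}(S_\eta)\le C\eta^{1/\kappa}\). We apply (S.6) for \(\eta^{1/\beta}\le r\le\rho\).

If \(\kappa\le\beta\), then \(\rho\le Cr\), and so \(H_m(\eta)\le C\eta^{2/\kappa}\). If \(\kappa>\beta\), the right side of (S.6) is largest at an endpoint of the range of \(r\), and so

\[
H_m(\eta)\le C\max\big\{\eta^{2/\kappa},\ \eta^{d/\kappa+(2m-d)/\beta}\big\}.
\]

For \(\kappa>\beta\) we have \(2\kappa-2+\Lambda=2\kappa-d+(d-2m)\kappa/\beta\). In both cases, therefore, \(T_m(\varepsilon)\le C\varepsilon^{-1/(\kappa\alpha_\star)}\). Theorem 1 gives \(\Delta(\hat\theta_t)=O((\log^8(t)/t)^{\kappa\alpha_\star})\) almost surely, and (6) gives part 1.

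### S5.2 Lower bound

Since \(\Lambda>0\), we have \(\kappa>\beta\). Choose \(\beta'\in(\beta,\kappa)\) so close to \(\beta\) that

\[
\Gamma:=2\kappa-d+(d-2m)\kappa/\beta'>1/\alpha .
\]

Define integers by \(j_{n+1}=\lfloor\kappa j_n/\beta'\rfloor\), with \(j_1\) so large that \(j_{n+1}\ge j_n+3\) for all \(n\). For \(\vartheta\in[0,1)^d\), let \(Q_n(\vartheta)\) be the dyadic cube of side \(2^{-j_n}\) given by the leading binary digits of \(\vartheta\). Put

\[
L_\vartheta=\sum_{n\ge1}2^{-\beta'j_n}\phi_{Q_n(\vartheta)} .
\]

As \(\beta'>\beta\ge s\), we have \(L_\vartheta=W_{u(\vartheta)}\) for a square-summable \(u(\vartheta)\), and \(\|L_\vartheta\|_\beta\le1\) if \(j_1\) is large. We use the model of Section S3.1 with \(L=0\), and the laws \(\mathbb P_{u(\vartheta)}\). By (S.4), these pairs belong to \(\mathcal C(B)\) if \(B_0\) is large enough.

*The growth condition.* The point \(\vartheta\) maximizes every term of \(L_\vartheta\). For \(\theta\ne\vartheta\), let \(n\) be the first index with \(\|\theta-\vartheta\|\ge2\cdot2^{-j_n}\). Then \(\phi_{Q_n(\vartheta)}(\theta)=0\), so \(\Delta(\theta)\ge2^{-\beta'j_n}\). For \(n=1\) this is a positive constant. For \(n\ge2\) it is at least \(2^{-\kappa j_{n-1}}\ge(\|\theta-\vartheta\|/2)^\kappa\). Thus (6) holds with \(\theta_\star=\vartheta\).

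*The error at one scale.* Draw \(\vartheta\) uniformly. Fix \(n\), and write \(a=j_n\) and \(b=j_{n+1}\). Condition on all binary digits of \(\vartheta\) except those in positions \(a+1,\dots,b\). There remain \(K=2^{d(b-a)}\) equally likely values \(\vartheta_i\), which form a grid of mesh \(2^{-b}\).

The first \(n\) terms of \(L_{\vartheta_i}\) do not depend on \(i\). Let \(u^0\) be their coefficient sequence. The remaining terms are supported in \(3Q_{n+1}(\vartheta_i)\), and a point lies in at most \(3^d\) of these \(K\) cubes. By (S.5) and \(b=\kappa a/\beta'+O(1)\),

\[
\frac1K\sum_i\mathrm{KL}(u^0,u(\vartheta_i))\le Ct\,b^4\,2^{-2(\beta'-m)b-d(b-a)}\le Ct\,a^42^{-\Gamma a}.
\]

This is at most \(1/128\) for \(t=t_n:=\lfloor c'\,2^{\Gamma j_n}/j_n^4\rfloor\), with \(c'>0\) small.

Let \(G_i\) be the closed ball of radius \(2^{-a}/8\) around \(\vartheta_i\). Looking at one coordinate shows that a point lies in at most a fraction \(1/4+2^{a-b}\le1/2\) of these balls. Lemma S7, averaged over the conditioned digits, gives for all large \(n\)

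\[
\int\mathbb P_{u(\vartheta)}\big(\|\hat\theta_{t_n}-\vartheta\|>2^{-j_n}/8\big)\,d\vartheta\ge\frac7{16}.
\]

*Conclusion.* By the reverse Fatou lemma, there is a \(\vartheta\) for which the integrand has limit superior at least \(7/16\) as \(n\to\infty\). Since \(\alpha\Gamma>1\), we have \(t_n^\alpha2^{-j_n}\to\infty\). Hence \(t^\alpha\|\hat\theta_t-\vartheta\|\) is not bounded in probability under \(\mathbb P_{u(\vartheta)}\). Lemma S6 covers total budgets with \(m=s\), so the same argument proves the last assertion. ∎
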